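# A Short Proof of the PageRank Matrix Forest Theorem: An Independence Based Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PageRank matrix forest theorem of Liao, Li, Dai and Wang identifies the personalized PageRank value $\pi(s,t)$ with the probability that $s$ is rooted in $t$ in a weighted random spanning forest. We give a short, self-contained proof for every finite graph, directed or undirected, with nonnegative weights and positive out-degrees, and for every decay factor $\alpha\in(0,1)$. The proof rests on one observation: a walk that goes once around a cycle is back where it started. By inclusion–exclusion, the end node of an $\alpha$-random walk is therefore independent of whether the first moves assigned to the nodes form a forest. When they do, the end node is the root. The determinant and minor formulas follow in a few lines. The same argument gives the output distribution and expected number of steps of the loop-erased forest sampler, without the order-independence lemma of cycle popping.

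**Keywords:** Personalized PageRank; Spanning Forest; Wilson's Algorithm; Inclusion–Exclusion

## 1 INTRODUCTION

Let $G$ be a finite graph with nonnegative edge weights and positive out-degrees, and let $0<\alpha<1$. At each step, an $\alpha$-random walk stops with probability $\alpha$, and otherwise follows an outgoing edge chosen in proportion to its weight. The personalized PageRank (PPR) value $\pi(s,t)$ is the probability that the walk from $s$ stops at $t$.

Liao et al. [14] showed that $\pi(s,t)$ is also the probability that $t$ is the root of the tree containing $s$ in a suitably weighted random spanning forest. One forest thus supplies a sample for every source at once, and their PPR algorithms are built on this fact. They derive it from three determinant identities, and they analyze their sampler separately through determinant formulas for loop-erased paths.

The connection itself mentions no determinant, and two shorter routes to it are known. One verifies, by exchanging edges between forests, that the forest probabilities solve the linear system that characterizes $\pi$ [17]. The other deduces it from the correctness of Wilson's algorithm [19], which must then be proved.

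We take a more direct route. Choose in advance the move that each node will make when it is first visited. A cycle among these first moves only sends the walk on one extra lap, so its presence says nothing about where the walk ends. By inclusion–exclusion, neither does the absence of all cycles. But when there is no cycle, the first moves are the random forest, and the walk follows them to the root. Our contributions are as follows.

**A short proof of the forest formula.** Section 3.2 proves the formula with one lemma and one displayed computation. It uses no linear algebra, no bijection between forests and no loop erasure. The three determinant identities of [14] follow in Section 3.3, where we also supply a sign missing from the statement of one of them.

**The same proof for the sampler.** Section 4 applies the argument to the whole output of the loop-erased sampler. This gives its distribution and its expected number of steps.

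The theorems are known, and our contribution is the proof. Section 5 credits its ingredients and compares it with earlier proofs. We assume only elementary probability and, for the matrix statements, elementary linear algebra.

## 2 PRELIMINARIES

Let $V=\{1,\dots,n\}$. The edge from $u$ to $v$ has weight $w_{uv}\ge 0$, with weight $0$ for a missing edge. Self-loops are allowed, and $G$ is undirected if $w_{uv}=w_{vu}$ for all $u,v$. Throughout we assume
$$d_u=\sum_v w_{uv}>0\quad\text{for all }u,\qquad 0<\alpha<1,$$
as the definitions in [14] also require. Put $\beta=\alpha/(1-\alpha)$, which ranges over $(0,\infty)$. Let $D=\operatorname{diag}(d_u)$ and $L=D-(w_{uv})$.

We treat stopping as a move to an extra symbol $\partial$. A move from $u$ then has distribution
$$q(u,v)=\frac{w_{uv}}{(1+\beta)d_u}\quad(v\in V),\qquad q(u,\partial)=\frac{\beta d_u}{(1+\beta)d_u}=\alpha .$$

**Definition 2.1 (Cycles and forests).** A *cycle* is a cyclically ordered list $(u_1,\dots,u_k)$ of $k\ge1$ distinct nodes. A map $f:V\to V\cup\{\partial\}$ *contains* this cycle if $f(u_i)=u_{i+1}$ for all $i$, with indices modulo $k$. A *rooted spanning forest* is a map $F:V\to V\cup\{\partial\}$ that contains no cycle. Its root set is $\rho(F)=F^{-1}(\partial)$. Node $s$ is *rooted in* $t$ if $t$ is the last node before $\partial$ in the sequence $s,F(s),F(F(s)),\dots$.

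For undirected graphs this is the usual notion, with each tree oriented toward its root. Let $\mathcal F$ be the set of rooted spanning forests, and let $\mathcal F_{s\to t}$ consist of those in which $s$ is rooted in $t$. The weight used in [14] is
$$W(F)=\prod_{u\notin\rho(F)}w_{u,F(u)}\prod_{u\in\rho(F)}\beta d_u .$$
The weight of a set of forests is the sum of the weights of its members. Forests that use a missing edge have weight $0$. The forest in which every node is a root shows that $W(\mathcal F)>0$. From the definition of $q$,
$$\prod_{u\in V}q(u,F(u))=\frac{W(F)}{c},\qquad\text{where } c=\prod_{u\in V}(1+\beta)d_u. \tag{1}$$

**Definition 2.2 ($\beta$-Laplacian [14]).** $L_\beta=(\beta D)^{-1}(L+\beta D)$.

Let $Q=(q(u,v))_{u,v\in V}$. Then $L+\beta D=(1+\beta)D(I-Q)$ and $L_\beta=(I-Q)/\alpha$. The rows of $Q$ sum to $1-\alpha<1$, so
$$\det(L+\beta D)=c\det(I-Q),\qquad \pi(s,t)=\alpha\sum_{k\ge0}(Q^k)_{st}=(L_\beta^{-1})_{st}. \tag{2}$$
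We write $M^{(t,s)}$ for the matrix $M$ with row $t$ and column $s$ deleted. An empty determinant equals $1$.

## 3 PAGERANK MATRIX FOREST THEOREM

### 3.1 The forest identities

The following statement collects Theorems 3.1–3.6 of [14].

**Theorem 3.1.** *Let $G$ be a finite directed or undirected graph with nonnegative weights and all $d_u>0$, and let $0<\alpha<1$. For all $s,t\in V$, possibly equal,*

$$\text{(a)}\qquad \pi(s,t)=\frac{W(\mathcal F_{s\to t})}{W(\mathcal F)},$$

$$\text{(b)}\qquad \det L_\beta=\frac{W(\mathcal F)}{\beta^n\prod_u d_u},$$

$$\text{(c)}\qquad (-1)^{s+t}\det L_\beta^{(t,s)}=\frac{W(\mathcal F_{s\to t})}{\beta^n\prod_u d_u}.$$

Part (a) says that $\pi(s,t)=\Pr(s\text{ is rooted in }t)$ for a forest drawn in proportion to $W$.

Theorem 3.3 of [14] is printed without the sign in (c), but the sign is needed. For two nodes joined by an undirected unit edge, the off-diagonal minor is $-1/\beta$, whereas the forest expression is $1/\beta$.

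### 3.2 PPR values from first moves

Take a table $X$ of independent random variables $X(u,k)$, for $u\in V$ and $k\ge1$, where $X(u,k)$ has distribution $q(u,\cdot)$. Start a walk at $s$, and on its $k$-th visit to $u$ let it move to $X(u,k)$. Let $\operatorname{end}(X)$ be its last node before $\partial$. Each step reads a new entry, whose position is determined by the entries already read. The walk is therefore an $\alpha$-random walk. It stops almost surely, and $\Pr(\operatorname{end}(X)=t)=\pi(s,t)$.

Let $f(u)=X(u,1)$ be the *first move* at $u$, whether or not the walk visits $u$. Throughout, $S$ denotes a set of node-disjoint cycles, possibly empty. Write $V(S)$ for the set of their nodes, and $E_S$ for the event that $f$ contains every cycle of $S$. On $E_S$, the map $f$ may contain other cycles too.

Distinct cycles contained in one map are disjoint. Multiplying out a product over all cycles $C$ thus gives
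$$\mathbf 1[f\in\mathcal F]=\prod_C\bigl(1-\mathbf 1[f\text{ contains }C]\bigr)=\sum_S(-1)^{|S|}\,\mathbf 1[E_S]. \tag{3}$$

**Lemma 3.2.** *For every $S$ and $t$, $\ \Pr(E_S,\ \operatorname{end}(X)=t)=\Pr(E_S)\,\pi(s,t)$.*

*Proof.* Form a table $X^S$ by deleting the first entry at each node of $V(S)$ and shifting that node's later entries forward. Then $X^S$ has the same distribution as $X$. It is independent of $E_S$, which depends only on the deleted entries. So it suffices to show that $\operatorname{end}(X)=\operatorname{end}(X^S)$ on $E_S$.

The two walks agree until they first reach a cycle $C\in S$, say at $u$. No entry at a node of $C$ has been read yet. The walk driven by $X$ therefore goes once around $C$ and returns to $u$, having used exactly the deleted entries of $C$. From there the two walks agree again until they first reach another cycle of $S$, where the same thing happens. They differ only by these laps, so they end at the same node. ∎

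*Proof of Theorem 3.1(a).* If $f$ is a forest, the walk follows $f$, never repeats a node, and ends at the root of $s$. Using (3), then Lemma 3.2, then (3) again,
$$
\begin{aligned}
\Pr(f\in\mathcal F_{s\to t})
&=\Pr(f\in\mathcal F,\ \operatorname{end}(X)=t)\\
&=\sum_S(-1)^{|S|}\Pr(E_S)\,\pi(s,t)\\
&=\Pr(f\in\mathcal F)\,\pi(s,t).
\end{aligned}\tag{4}
$$
By (1), $\Pr(f=F)=W(F)/c$ for each forest $F$. Hence (4) reads $W(\mathcal F_{s\to t})=W(\mathcal F)\,\pi(s,t)$. ∎

### 3.3 Determinants, minors and partitions

The alternating sum in (4) is itself a determinant.

*Proof of Theorem 3.1(b) and (c).* Multiply out the Leibniz formula
$$\det(I-Q)=\sum_\sigma\operatorname{sgn}(\sigma)\prod_u\bigl(\mathbf 1[\sigma(u)=u]-q(u,\sigma(u))\bigr).$$
A term is specified by the set $U$ of nodes that contribute a factor $-q$, together with a permutation of $U$. Equivalently, it is specified by a set $S$ of disjoint cycles, with $V(S)=U$. A cycle of length $k$ contributes the sign $(-1)^{k-1}(-1)^k=-1$, and the factors $q$ multiply to $\Pr(E_S)$. By (3) and (1),
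$$\det(I-Q)=\sum_S(-1)^{|S|}\Pr(E_S)=\Pr(f\in\mathcal F)=\frac{W(\mathcal F)}{c}. \tag{5}$$
By (2), $\det(L+\beta D)=W(\mathcal F)$. Dividing by $\det(\beta D)$ gives (b).

Cramer's rule and (2) give $(-1)^{s+t}\det L_\beta^{(t,s)}=\pi(s,t)\det L_\beta$. So (c) is the product of (a) and (b). ∎

The two remaining statements of [14, Section 3] describe the roots once the trees' node sets are known.

**Corollary 3.3.** *Suppose also that $G$ is undirected. Draw a forest in proportion to $W$. Let $\phi$ be the partition of $V$ into its trees, and let $V_t$ be the part containing $t$. Then*
$$\Pr(s\text{ is rooted in }t\mid\phi)=\mathbf 1[s\in V_t]\,\frac{d_t}{\sum_{v\in V_t}d_v},$$
*and the expectation of the right side is $\pi(s,t)$.*

*Proof.* Fix the unrooted forest. By symmetry, the product of its edge weights does not depend on the roots. So each tree chooses its root in proportion to degree. The resulting probability depends only on $\phi$, which proves the formula. Now take expectations and apply Theorem 3.1(a). ∎

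The corollary does not hold for all directed graphs. It implies $d_s\pi(s,t)=d_t\pi(t,s)$, which fails on a directed triangle with unit weights.

## 4 SAMPLING SPANNING FORESTS

### 4.1 The loop-erased sampler

The sampler of [14] is Wilson's algorithm [19] for the moves $q$, rooted at $\partial$. It maintains a set $R$ of settled nodes, a partial forest $T$, and a path $\gamma$ without repeated nodes.

> **Algorithm 1.** Fix an order on $V$ and set $R=\{\partial\}$. While some node lies outside $R$, let $\gamma$ consist of the first such node and perform a *pass*. In a pass, repeatedly let $u$ be the last node of $\gamma$, draw $v$ from $q(u,\cdot)$, and act as follows.
>
> 1. If $v$ is in neither $\gamma$ nor $R$, append $v$ to $\gamma$.
> 2. If $v$ is in $\gamma$, erase the loop by deleting all nodes after $v$.
> 3. If $v$ is in $R$, set $T(u)=v$ and let $T$ send every other node of $\gamma$ to its successor in $\gamma$. Add the nodes of $\gamma$ to $R$ and end the pass.
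>
> When all nodes are in $R$, return $T$.

The pseudocode in [14] stores $\gamma$ implicitly. Its *Next* pointer at each non-final node of $\gamma$ is that node's successor, and both appending and erasing preserve this property. The two descriptions therefore produce the same forest.

There are at most $n$ passes, and each ends no later than its first draw of $\partial$. So the expected number of draws is at most $n/\alpha$. The output is a forest because each new path leads into $R$.

Run the algorithm from the table $X$, using $X(u,k)$ as the $k$-th draw at $u$. Let $T(X)$ be the output and $N_u(X)$ the number of draws at $u$. The two facts that we used about the walk have exact counterparts.

**Lemma 4.1.** *The following hold almost surely.*

*(i) If $f\in\mathcal F$, then $T(X)=f$ and $N_u(X)=1$ for every $u$.*

*(ii) On $E_S$, we have $T(X)=T(X^S)$ and $N_u(X)=N_u(X^S)+\mathbf 1[u\in V(S)]$.*

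*Proof.* (i) Up to the first use of rule 2, no node draws twice. The first erased loop is therefore a cycle of $f$. If $f$ has no cycle, rule 2 is never used, each node draws once, and $T=f$.

(ii) The runs on $X$ and $X^S$ agree until they first reach a cycle $C\in S$, that is, until some node $u$ of $C$ becomes the last node of $\gamma$. The other nodes of $C$ have not been reached, so they lie in neither $\gamma$ nor $R$. The run on $X$ appends them in turn, draws $u$, and erases the loop. This restores $(R,T,\gamma)$ and uses exactly the deleted entries of $C$. The runs then agree until they first reach another cycle of $S$, and so on. Every node is eventually reached, so each cycle of $S$ contributes exactly one extra lap. ∎

### 4.2 Analysis of the sampler

We first recover Theorem 4.3 of [14].

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, for every fixed node order and every $F\in\mathcal F$,*
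$$\Pr(T=F)=\frac{W(F)}{W(\mathcal F)}=\frac{W(F)}{\det(L+\beta D)}.$$

*Proof.* Recall that $X^S$ has the distribution of $X$ and is independent of $E_S$. By Lemma 4.1 and (3),
$$\Pr(f=F)=\Pr(f\in\mathcal F,\ T=F)=\sum_S(-1)^{|S|}\Pr(E_S)\Pr(T=F)=\Pr(f\in\mathcal F)\Pr(T=F).$$
Now (1) gives the first equality, and Theorem 3.1(b) gives the second. ∎

**Complexity analysis.** The step count in [14, Lemma 4.4] is obtained there from the invariance of the algorithm under reordering of the nodes. It also follows directly from (3).

**Theorem 4.3.** *Under the same assumptions, $\mathbb E N_u=\pi(u,u)/\alpha$. The expected total number of draws, including draws of $\partial$, is*
$$\operatorname{tr}\bigl((I-Q)^{-1}\bigr)=\sum_{i=1}^n\frac1{1-(1-\alpha)\lambda_i},$$
*where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $P=(w_{uv}/d_u)$, counted with algebraic multiplicity.*

*Proof.* Multiply (3) by $N_u$ and take expectations, which are finite. Lemma 4.1 gives
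$$\Pr(f\in\mathcal F)=\sum_S(-1)^{|S|}\Pr(E_S)\bigl(\mathbb EN_u+\mathbf 1[u\in V(S)]\bigr).$$
By (5), this rearranges to
$$\det(I-Q)\,\mathbb EN_u=\sum_{S:\,u\notin V(S)}(-1)^{|S|}\Pr(E_S)=\det\bigl((I-Q)^{(u,u)}\bigr).$$
The last equality is the Leibniz expansion of Section 3.3, applied on $V\setminus\{u\}$. By Cramer's rule and (2), $\mathbb EN_u=((I-Q)^{-1})_{uu}=\pi(u,u)/\alpha$. Sum over $u$ and use $Q=(1-\alpha)P$. ∎

## 5 RELATED WORK

**Matrix forest theorems.** Once $\partial$ is added as a node, parts (b) and (c) of Theorem 3.1 are cases of the all minors matrix tree theorem [3]; see also [4]. Chung and Zhao [5] gave a PageRank version for undirected graphs through the Cauchy–Binet formula. Liao et al. [14] work from the Leibniz formula and state separate theorems for the determinant, the principal minors and the other minors.

Our equation (5) is the classical inclusion–exclusion proof of the matrix tree theorem, due to Orlin [16]. Zeilberger [20] gives a related cancellation proof, and Grinberg [9] gives one by multilinearity. We claim no improvement for the determinant identity (b) taken alone. The saving lies in the PPR formula (a), and through it in the minors, whose forest expansions need no further combinatorics.

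**Forest formulas for hitting probabilities.** Part (a) is a form of the Freidlin–Wentzell formula for the exit distribution of a Markov chain [8]. The simplest earlier proof that we know is the one presented by Pitman and Tang [17, Section 2]. It invokes uniqueness for the first-step equations and rewrites those equations as identities between sums over forest–edge pairs. It then splits the pairs into cases and matches them by a weight-preserving exchange of edges.

The proof in Section 3.2 needs neither the equations nor their uniqueness, and it never modifies a forest. It places the walk and the forest on one probability space, where the end node and the root coincide. The same computation also yields the determinant and the sampler, for which [17] uses further arguments.

**Spanning forest sampling.** The closest work to ours is Wilson's cycle-popping proof [19]. The table $X$ is his system of stacks, a device also used by Diaconis and Fulton [6]. Passing from $X$ to $X^S$ is his popping operation, and Lemmas 3.2 and 4.1 can be read off from his analysis. That analysis follows cycles through all depths of the stacks and proves that the popped cycles do not depend on the popping order. Our point is that cycles in the top layer suffice, and for these the invariance is just one lap of the walk.

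Guo, Jerrum and Liu [10] extend cycle popping to partial rejection sampling. Jerrum's account [13] proves correctness through a confluence lemma, and afterwards uses the inclusion–exclusion sum (5) in the running-time analysis. The same alternating sum inverts the generating function for heaps of cycles [2, 18], and (4) can be viewed as a probabilistic relative of that inversion.

Marchal [15] proves Wilson's theorem with Green's functions and obtains the trace formula of Theorem 4.3. Other proofs appear in [11, 12], and [7] reviews several approaches. Avena and Gaudillière [1] study the forest version with killing. We have not found in this literature a derivation of the root distribution, or of the sampler's correctness, by inclusion–exclusion over first moves alone.

## 6 CONCLUSION

Prescribed cycles among the first moves change neither the distribution of the end node of an $\alpha$-random walk nor that of the forest returned by the loop-erased sampler. By inclusion–exclusion, we may therefore condition on there being no such cycle, and then both outcomes can be read directly from the first moves. For finite graphs with nonnegative weights and positive out-degrees, and for all $0<\alpha<1$, this proves the PageRank matrix forest theorem and the correctness of its sampler by one argument.
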